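# The Joint Effect of Missingness and Propensity Weights When an Exposure Is Repeatedly Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted estimators for a missing exposure multiply a propensity score (PS) weight by the inverse probability of a complete record. Over $K$ visits, the second factor can grow exponentially. We determine how much of this product is unavoidable for a deterministic regime, a bounded outcome, fully observed covariates, and exposures missing at random (MAR).

Suppose that the weights are known, along with a bound $\rho\ge1$ on each subject's odds of having left the regime. Suppose also that each entry of an available exposure file is missing with conditional probability at most one half. Under two normalizing conditions, we find the minimax risk up to absolute constants for every horizon, sample size, weight distribution and such mechanism. A new signed weighting estimator attains it. When visits are missed independently at rate $q\le1/2$, a PS weight $W$ acts like the complete-data weight $W\min\{(1-q)^{-K},\,1+q\rho\}$.

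Without the odds bound, we reduce the long-horizon problem to lossy population recovery. With known weights and any missing rate $0<q<1$, root-$n$ estimation uniformly in the horizon is then possible exactly when $q\le1/2$ and the PS weights are bounded. Finally, we allow estimated weights. If the fitted PS weights are bounded, and the missing probabilities are free of the exposures and bounded below one half, we obtain a robust estimator whose bias has a product form with constants free of the horizon.

## 1 Introduction

When an exposure is MAR in an observational study, weighted estimators adjust once for missingness and once for confounding. The two weights multiply, and their product can be large even when each is moderate. Shi, Zhu and Dubin [1] drew attention to this joint effect. They proposed weighted estimating equations to soften it for a single exposure, and named longitudinal data as a direction for further work.

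The longitudinal problem is much more severe. Consider five years of monthly adherence records in which each entry is lost independently with probability 0.2. Fewer than two subjects per million have a complete record. Weighting complete cases is then useless, although four fifths of the exposures are recorded.

For a single exposure, robust estimators were developed in [1–4]; see [5] for a recent review. For repeated exposures, imputation is available but depends on a model for the exposure history [6, 7]. Robust estimators for partially observed treatment histories are studied in [8]. General weighting theory assumes that complete records have probability bounded away from zero [9, 10]. These results do not say whether the product of weights is a cost of the method or a cost of the problem.

We answer this question for deterministic regimes, bounded outcomes and fully observed covariates.

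1. **Theorem 1** gives the minimax risk up to absolute constants. It assumes known weights, a known bound on the odds of nonadherence, conditional missing probabilities at most one half within available files, and two normalizations. The weight for a wholly missing file must be paid in full. The weight for gaps within a file is replaced by an explicit factor $\Gamma$, which is bounded independently of the horizon. The mechanism may be non-monotone, dependent across visits, and driven by the outcome and the recorded exposures.
2. **Theorem 2** removes the odds bound and covers every missing rate. It assumes known weights and missingness free of the exposures. Its lower bound needs a horizon at least logarithmic in $n$.
3. **Theorem 3** extends the TR-AIPW estimator of [1] to any horizon, with estimated nuisance functions. It assumes bounded fitted PS weights, and missing probabilities that are free of the exposures and bounded below one half.

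The closest earlier work is on *lossy population recovery*, which estimates the probability of a binary string from samples whose bits are erased independently at a common rate [11–14]. Alternating-sign weights, which recall Good and Toulmin [15], are bounded there for rates up to one half [11]. Polyanskiy, Suresh and Wu [13] proved the phase transition at that rate. We take both ideas from this literature, and Theorem 2 also uses the duality theorem of [16]. Unbiased estimators that use partial records also appear in [17]. With complete data, the optimality of trimming large weights is known [18]. The contributions here are the optimal signed weights for dependent MAR mechanisms, the matching lower bounds that describe their interaction with PS weights, and the horizon-free product bound.

Section 2 sets out the framework. Section 3 treats inverse probability weighting (IPW) and minimax risk, and Section 4 treats robust estimation. Section 5 gives examples and Section 6 a discussion. All proofs are in the supplementary material that follows the references.

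## 2 Notations and Models

### 2.1 Notations and Causal Framework

The full data for one subject are $X_1,A_1,\dots,X_K,A_K,X_{K+1},Y$. The $X_t$ are covariates, the exposures $A_t$ take finitely many values, and $Y\in[0,1]$. Overbars denote histories and $[K]=\{1,\dots,K\}$. The vector $V=(\bar X_{K+1},Y)$ is always observed.

A regime prescribes the exposure $d_t(\bar X_t)$ at visit $t$. The target is the mean potential outcome $\tau=E(Y^d)$. Define the set of deviations and the adherence indicators by
$$D=\{t:A_t\ne d_t(\bar X_t)\},\qquad C_t=I\{D\cap[t]=\emptyset\},\qquad C_0=1,\quad C=C_K .$$

Exposures can be lost in two ways. Let $J$ indicate that the subject's exposure file is available. If $J=1$, let $R\subseteq[K]$ be the set of visits missing from it, and put $R_t=I\{t\in R\}$. We then see $(A_t)_{t\notin R}$, and hence the set $T=D\setminus R$ of recorded deviations. We observe $n$ independent subjects and assume the following.

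1. Consistency and sequential ignorability hold for the regime.
2. *Positivity.* The scores $e_t(\bar X_t)=P(t\notin D\mid \bar X_t,C_{t-1}=1)$ are positive. We fix versions with values in $(0,1]$ on all histories.
3. *MAR.* We have $P(J=1\mid V,\bar A)=\sigma(V)>0$. The kernel $\pi(r\mid V,\bar A)=P(R=r\mid V,\bar A,J=1)$ depends on $\bar A$ only through $(A_t)_{t\notin r}$.

The setting of [1] corresponds to $K=1$ and $R=\emptyset$, with $\sigma$ arbitrary.

### 2.2 Identification

Put $W_t=\prod_{s\le t}e_s^{-1}$ and $W=W_K$. These are functions of $V$, so they can be evaluated whichever exposures are missing. The law $P_d$ of $V$ under the regime satisfies $E_d\,\varphi(V)=E\{CW\varphi(V)\}$ [19]. In particular,
$$\tau=E(CWY).\tag{1}$$
The only unobserved factor is $C$.

### 2.3 Models

Let $m(r)=m(r\mid V)$ be the value of $\pi(r\mid V,\bar A)$ when $\bar A$ follows the regime. Call a function on subsets of $[K]$ *decreasing* if adding an element never increases it. Theorem 1 uses the condition

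**(H)** $r\mapsto\pi(r\mid V,\bar A)$ is decreasing for all $(V,\bar A)$.

This says that each visit is missing with probability at most one half, given the full data and the other missingness indicators. It places no restriction on $\sigma$.

The imputation model enters through a function $\rho(V)\in[1,\infty]$. We call $Z=(W,\sigma,\rho,m)$ the subject's *profile*, and require
$$P(C=0\mid Z)\le\rho\,P(C=1\mid Z)\quad\text{whenever }\rho<\infty.\tag{2}$$
One valid choice is the larger of 1 and the odds of $C=0$ given $V$. For this choice, $E_d(\rho/W)=E(C\rho)\le1$. If all covariates are measured at baseline, missingness depends only on them, and $W\ge2$, then $\rho=W-1$ is valid.

For a class $\mathcal P$ of studies, write
$$\mathcal M_n(\mathcal P)=\inf_{\hat\tau}\sup_{\mathcal P}E(\hat\tau-\tau)^2 .$$
In Section 3, estimators may be randomized. They may use the class and the study's functions $e_t,\sigma,\pi$, and also $\rho$ where it is specified.

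## 3 IPW Estimators

### 3.1 Review of Two Estimators

Within available files, the complete-case method replaces $C$ in (1) by $I\{R=T=\emptyset\}/m(\emptyset)$. This vanishes for nonadherent subjects, but it can have a huge variance for adherent ones.

When visits are missed independently at rate $q$, the estimator of [11] replaces $C$ by $\{-q/(1-q)\}^{|T|}$. This equals one for adherent subjects. All of its noise comes from nonadherent subjects, who may far outnumber them. Neither choice is optimal in general.

### 3.2 Signed IPW Estimator

Let $h\ge0$ be decreasing, with $\sum_r m(r)h(r)=1$. It may depend on $V$. For an available file, define
$$S=(-1)^{|T|}\,\frac{m(R\cup T)\,h(R\cup T)}{\pi(R\mid V,\bar A)}.\tag{3}$$
By MAR, $S$ is a function of the observed data. The numerator treats each recorded deviation as a missed visit, and each recorded deviation reverses the sign. The choices $h(r)=I\{r=\emptyset\}/m(\emptyset)$ and $h\equiv1$ recover the two estimators above.

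To choose $h$, let $\theta$ range over probability vectors on $[K]$, and write $\theta(r)=\sum_{t\in r}\theta_t$. For finite $\rho$, define
$$\frac1\Gamma=\min_\theta\sum_r\frac{m(r)}{1+\rho\,\theta(r)},\qquad h^*(r)=\frac{\Gamma}{1+\rho\,\theta^*(r)}.\tag{4}$$
The minimization is convex. We take $\theta^*$ to be the minimizer of least Euclidean norm, which is a measurable choice.

**Lemma 1.** *Assume MAR and (H). Put*
$$v_0=\sum_r m(r)h(r)^2,\qquad v_1=\max_t\sum_{r\ni t}m(r)h(r)^2 .$$

*(a) Conditionally on $(V,\bar A)$ and $J=1$, we have $E(S)=C$ and $E(S^2)\le Cv_0+2(1-C)v_1$.*

*(b) For $h=h^*$, we have $v_0+\rho v_1=\Gamma$.*

Thus a wrong choice of $\rho$ affects the variance of $S$ but not its mean.

Define the *effective weight*
$$\Omega=\frac{W\,\Gamma}{\sigma},$$
with $\Omega=\infty$ when $\rho=\infty$. The estimator is computed in three steps.

1. Solve (4) for each subject.
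2. Evaluate (3) with $h=h^*$.
3. For a trimming level $b$, compute
$$\hat\tau_b=\frac1n\sum_{i=1}^n\frac{J_i}{\sigma_i}\,S_iW_iY_i\,I\{\Omega_i\le b\}.$$

### 3.3 Minimax Risk

Let $G$ be a law of profiles under which $m$ is decreasing and
$$W\ge2,\qquad E_G(\rho/W)\le1 .$$
The first normalization excludes nearly certain adherence. The second holds for both choices of $\rho$ in Section 2.3. Let $\mathcal P(G)$ contain all studies with $K$ visits that satisfy Assumptions 1–3, (H) and (2), and whose profile has law $G$ under $P_d$.

**Theorem 1.** *For any $K\ge1$, $n\ge1$ and such $G$, let $\varepsilon_n\in(0,1]$ be the unique solution of*
$$\varepsilon_n=E_G\min\Big\{1,\frac{\Omega}{n\varepsilon_n}\Big\}.\tag{5}$$
*Then*
$$\frac{\varepsilon_n^2}{1152}\le\mathcal M_n\{\mathcal P(G)\}\le2\varepsilon_n^2 .$$
*The estimator $\hat\tau_b$ with $b=n\varepsilon_n$ satisfies the upper bound.*

With complete data, $\Omega=W$. So, up to absolute constants, the whole effect of missing exposures on the risk is to replace $W$ by $W\Gamma/\sigma$.

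In the setting of [1], $\Gamma=1$. The product $W/\sigma$ is therefore unavoidable in the worst case when the outcome law is not modeled. Gaps within a file behave differently.

**Corollary 1.** *For every $m$ and finite $\rho$,*
$$1\le\Gamma\le\min\Big\{\frac1{m(\emptyset)},\ 1+\rho\max_t\sum_{r\ni t}m(r)\Big\}.$$
*If visits are missed independently at rate $q\le1/2$, then $\Gamma$ is at least a quarter of this upper bound. If also $\sigma=1$, $W=B\ge2$ and $\rho=B-1$, then, up to absolute constants,*
$$\mathcal M_n\asymp\min\Big[1,\ \frac Bn\min\{(1-q)^{-K},\,1+qB\}\Big].\tag{6}$$

In (6), the weights multiply until the missingness weight reaches $1+qB$. Further visits then cost at most a constant factor. The variance is then of order $(B+qB^2)/n$, so missingness squares a large PS weight.

### 3.4 Unrestricted Odds and Arbitrary Missing Rates

Deviations may change later covariates, so that many nonadherent subjects resemble the few adherent subjects with large weights. To allow this, we drop (2). In this subsection and in Section 4 we assume

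**(M$_q$)** $\sigma\equiv1$, $\;R\perp\bar A\mid V$, and $q_t:=P(R_t=1\mid V,R_1,\dots,R_{t-1})\le q$ for all $t$.

For a law $F$ on $[2,\infty)$, let $\mathcal P(F,q,K)$ contain all studies with $K$ visits that satisfy Assumptions 1–2 and (M$_q$), with $W\sim F$ under $P_d$. Put
$$\Lambda_F(u)=\inf_{a\ge0}\{F(W>a)+au\}.$$

In lossy population recovery, $D$ has an unknown law $\mu$ on subsets of $[K]$. Independently of $D$, the set $R$ contains each visit independently with probability $q$. Let $\eta_{n,K}^2$ be the minimax mean squared error for estimating $\mu(\emptyset)$ from $n$ copies of $(R,D\setminus R)$. By [13, Theorem 1 and equation (7)], $\sup_K\eta_{n,K}^2$ is of order $1/n$ for $q\le1/2$. For $q>1/2$ it equals $n^{-(1-q)/q}$ up to logarithmic factors.

**Theorem 2.** *Let $0<q<1$ and $K\ge1+8q^{-1}\log(2n)$. For every law $F$ on $[2,\infty)$,*
$$\frac{\sqrt q}{100}\,\Lambda_F(\eta_{n,K-1})\le\mathcal M_n\{\mathcal P(F,q,K)\}^{1/2}\le8\,\Lambda_F(\eta_{n,K}).$$
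*The upper bound holds for all $K$. For fixed $F$ and $q$, we have $\sup_K\mathcal M_n\{\mathcal P(F,q,K)\}=O(1/n)$ if and only if $q\le1/2$ and $F$ has bounded support.*

With complete data, $E_d(W)<\infty$ is enough for root-$n$ estimation. At any positive missing rate, even finiteness of all moments of $W$ is not enough over this class, uniformly in the horizon.

## 4 Robust Estimator

We now let the nuisance functions be unknown, and assume (M$_q$) with $q<1/2$. Four models are fitted on an independent sample:

- a missingness model $\hat m$, with sequential missing probabilities $\hat q_t\le q$;
- an imputation model $\hat p(\bar a\mid V)$ for the law $p$ of $\bar A$ given $V$;
- PS models $\hat e_t(\bar X_t)\in(0,1]$, with $\hat W_K\le B$;
- outcome models $\hat Q_t(\bar X_t)\in[0,1]$ for $Q_t=E(Q_{t+1}\mid\bar X_t,C_t=1)$, where $Q_{K+1}=\hat Q_{K+1}=Y$.

The usual complete-data estimating function [20, 21] is
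$$\phi(V,\bar A)=\hat Q_1+\sum_{t=1}^KC_t\hat W_t(\hat Q_{t+1}-\hat Q_t).$$
Let $\tilde\phi(V,R,\bar A)$ be obtained by replacing each $C_t$ with the observable signed weight
$$\hat S_t=\prod_{s\in T,\ s\le t}\Big(-\frac{\hat q_s}{1-\hat q_s}\Big).$$
The robust estimator $\hat\tau$ is the sample mean of
$$U=\tilde\phi(V,R,\bar A)-\sum_{\bar a}\hat p(\bar a\mid V)\{\tilde\phi(V,R,\bar a)-\phi(V,\bar a)\}.$$
The correction term masks imputed histories with the subject's own missingness pattern. For $K=1$, this is the TR-AIPW formula of [1].

Let $P_{m',p'}$ be the observed-data law with the true law of $V$, mechanism $m'$ and imputation law $p'$. With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, define
$$H_{\rm MS}=H(P_{\hat m,p},P_{m,p}),\qquad H_{\rm Imp}=H(P_{m,\hat p},P_{m,p}).$$
The familiar complete-data remainder [21] is
$$\Delta=\sum_{t=1}^K E\{C_{t-1}\hat W_t(\hat e_t-e_t)(\hat Q_t-Q_t)\}.$$

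**Theorem 3.** *Under Assumptions 1–2 and the conditions of this section, conditionally on the fits,*
$$|U|\le\frac{3B}{1-2q},\qquad|E(U)-\tau-\Delta|\le\frac{9B}{(1-2q)^2}\,H_{\rm MS}H_{\rm Imp}.$$
*Let the study and its horizon vary arbitrarily with $n$, with $B$ and $q$ fixed. Suppose that $\Delta$ and $H_{\rm MS}H_{\rm Imp}$ are $o_p(n^{-1/2})$, and that the conditional variance of $U$ is bounded away from zero. Then $\sqrt n(\hat\tau-\tau)/\hat s$ converges in law to $N(0,1)$, where $\hat s^2$ is the sample variance of $U$.*

The bias vanishes if the missingness or imputation fit is correct and, at each visit, the PS or outcome fit is correct.

Both distances concern observed data, so they can be controlled without complete records. The likelihood factorizes into a missingness part and an imputation part. Suppose one part is maximized, on $n$ training subjects, over $N\ge2$ candidates that include the truth. Markov's inequality for the square root of the likelihood ratio gives $P(H^2>x)\le Ne^{-nx/2}$ for the corresponding distance. Hence $H_{\rm MS}H_{\rm Imp}$ is $O_p\{(\log N/n)^{1/2}\}$ if either list contains the truth, and $O_p(\log N/n)$ if both do, whatever the horizon.

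The imputation list may include laws derived by Bayes' rule from joint models for exposures, covariates and outcome. This incorporates the third route to consistency in [1].

## 5 Examples

**Monthly records.** Take $K=60$, independent missingness with $q=0.2$, $\sigma=1$, $W\equiv4$, and a binary outcome with $\tau=1/2$. The complete-case summand has second moment $2/0.8^{60}\approx1.3\times10^6$. By Lemma 1, the signed summand with $h\equiv1$ has second moment at most $16(0.25+0.75\times0.4)=8.8$.

**Unequal missing rates.** Let visits be missed independently, the first with probability $1/2$ and the others with probability $1/\rho$, where $\rho\ge2$. The complete-case weight diverges as $K$ grows. For $h\equiv1$, the second moment is inflated by a factor of order $\rho$ when nonadherent subjects deviate only at the first visit. In contrast, restricting (4) to patterns with $1\notin r$ and applying Jensen's inequality gives $\Gamma\le4$. So $h^*$ can improve on both choices at once by an unbounded factor.

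**Heavy-tailed PS weights.** Let $\sigma=1$ and $P_d(W>w)=(2/w)^\alpha$ for $w\ge2$. Table 1 gives the minimax root mean squared error in the worst case over the horizon, for fixed $q$ and $\alpha$.

**Table 1.** Minimax rates under heavy-tailed PS weights.

| Missingness | Odds of nonadherence | Rate |
|---|---|---|
| None, $\alpha\ne1$ | $\rho=W-1$ | $n^{-\min\{1/2,\ \alpha/(1+\alpha)\}}$ |
| Independent, $0<q\le1/2$, $\alpha\ne2$ | $\rho=W-1$ | $n^{-\min\{1/2,\ \alpha/(2+\alpha)\}}$ |
| (M$_q$), $0<q\le1/2$ | unrestricted | $n^{-\alpha/(2+2\alpha)}$ |
| (M$_q$), $1/2<q<1$ | unrestricted | $n^{-\frac{1-q}{q}\cdot\frac{\alpha}{2+2\alpha}}$, up to logarithms |

The first two rows follow from (5), since $\min(\Omega,n)$ is of order $\min(W,n)$ in the first and, for long horizons, $\min(W^2,n)$ in the second. The last two follow from Theorem 2 and $\Lambda_F(u)\asymp u^{\alpha/(1+\alpha)}$.

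## 6 Discussion

The joint effect raised in [1] has two parts. In the setting of Theorem 1, the weight for a wholly missing file multiplies the PS weight for every estimator. The complete-record weight within a file need not, and its necessary share is $\Gamma$. The proof also identifies the source of difficulty: subjects who deviate exactly once, at a visit that goes unrecorded. Under (H), additional deviations change the minimax risk by at most a constant factor.

Several limitations remain. Theorems 1 and 2 use known weights, although their lower bounds also apply when the weights are unknown. Condition (H) can fail when missed visits occur in long runs. Its threshold cannot be raised: the construction for Theorem 2, with constant $W$ and $q>1/2$, has bounded $\Omega$ but a rate slower than root-$n$. Theorem 3 treats the rate of $\Delta$ as an assumption and makes no claim of efficiency. Missing covariates and stochastic regimes are not covered.

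# Supplementary Material

## S.1 Proof of Lemma 1

**(a)** Fix $(V,\bar A)$ and write $\pi(r)$ for the mechanism. Under the pattern $r\cup D$, every recorded exposure agrees with the regime. MAR and (H) therefore give
$$m(r\cup D)=\pi(r\cup D)\le\pi(r).\tag{S1}$$
We have $R\cup T=R\cup D$. By (S1), patterns with $\pi(r)=0$ contribute zero to the following sum, so
$$E(S)=\sum_r(-1)^{|D\setminus r|}(mh)(r\cup D).$$
If $D=\emptyset$, the sum is one, and $E(S^2)=v_0$.

Otherwise, fix $t\in D$. For each $r\not\ni t$, the terms for $r$ and $r\cup\{t\}$ cancel, so $E(S)=0$. Using (S1) and then the fact that $mh^2$ is decreasing,
$$E(S^2)\le\sum_r(mh^2)(r\cup D)\le\sum_r(mh^2)(r\cup\{t\})=2\sum_{r\ni t}(mh^2)(r)\le2v_1 .$$

**(b)** The function $h^*$ is positive and decreasing, and $\sum_r mh^*=1$. Put $u_t=\sum_{r\ni t}m(r)h^*(r)^2$. At $\theta^*$, the derivative of the objective in (4) with respect to $\theta_t$ is $-\rho u_t/\Gamma^2$. Optimality over the simplex implies $u_t=v_1$ whenever $\theta_t^*>0$. Hence
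$$v_0+\rho v_1=\sum_rm(r)h^*(r)^2\{1+\rho\theta^*(r)\}=\Gamma\sum_rm(r)h^*(r)=\Gamma.\qquad\blacksquare$$

## S.2 Proof of Theorem 1

The right side of (5) is continuous and nonincreasing in $\varepsilon_n$. It is at most one, and it tends to one as $\varepsilon_n\downarrow0$. So the solution exists and is unique. Write $\varepsilon=\varepsilon_n$ and $b=n\varepsilon$. Then
$$G(\Omega>b)+b^{-1}E_G(\Omega;\Omega\le b)=\varepsilon.\tag{S2}$$

### S.2.1 Upper Bound

By Lemma 1(a), $E(\hat\tau_b)=E_d(Y;\Omega\le b)$, so the absolute bias is at most $G(\Omega>b)$. The quantities $v_0,v_1,\Omega$ are functions of $Z$. By Lemma 1 and (2), one summand has second moment at most
$$E\Big[\frac{W^2}{\sigma}\,I\{\Omega\le b\}\,C(v_0+2\rho v_1)\Big]\le2E_G(\Omega;\Omega\le b).$$
By (S2), the mean squared error is at most
$$\varepsilon\,G(\Omega>b)+2\varepsilon b^{-1}E_G(\Omega;\Omega\le b)\le2\varepsilon^2 .$$

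### S.2.2 A Two-Point Bound

Both lower bounds use binary exposures and the regime "always exposed", so that $D$ determines $\bar A$. Each law constructed below can be generated by sequential randomization, which gives Assumption 1.

Let $P_0$ be a study in which $Y$ is a fair coin, independent of everything else. Form $P_1$ by changing only the outcome law, to
$$P_1(Y=1\mid\bar X_{K+1},\bar A)=(1+\zeta)/2,\qquad|\zeta|\le1 .$$
The two studies have the same weights, and $\tau_1-\tau_0=E_0(CW\zeta)/2$.

Let $O^-$ denote the observed data other than $Y$. The observed likelihood ratio is $1+(2Y-1)E_0(\zeta\mid O^-)$, so its chi-square divergence is
$$\chi^2=\|E_0(\zeta\mid O^-)\|^2,$$
where the norm is that of $L_2(P_0)$.

If $\chi^2\le1/n$, the $n$-sample likelihood ratio has second moment at most $e$. Let $r_0$ and $r_1$ be an estimator's root mean squared errors under the two laws. As in [22], Cauchy–Schwarz gives
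$$|\tau_1-\tau_0|\le E_1|\hat\tau-\tau_1|+E_1|\hat\tau-\tau_0|\le r_1+\sqrt e\,r_0 .$$
Since $(1+\sqrt e)^2<8$,
$$\chi^2\le1/n\quad\Longrightarrow\quad\max(r_0^2,r_1^2)\ge\{E_0(CW\zeta)\}^2/32.\tag{S3}$$

### S.2.3 Lower Bound

For a profile $z=(w,\sigma,\rho,m)$, put
$$a=\rho\,\theta^*([K-1]),\qquad\ell=\frac a4+\frac12 .$$
Also put $\beta=1-E_G\{a/(4W)\}$. The normalization of $G$ gives $\beta\ge3/4$.

Let $X_1,\dots,X_{K-1}$ be constant and let $X_K=z$. There are four types of subject, with the following densities relative to $G(dz)$.

| Type | $D$ | $X_{K+1}$ | Density |
|---|---|---|---|
| (i) | $\emptyset$ | 0 | $1/w$ |
| (ii) | $\{t\}$, $t<K$ | 0 | $\rho\theta_t^*/(4w)$ |
| (iii) | $\{K\}$ | 0 | $1/(2w)$ |
| (iv) | $\{K\}$ | 1 | $\beta-3/(2w)$ |

The densities are nonnegative because $w\ge2$, and their total mass is one. Given the full data, the file is available with probability $\sigma$, and then $R\sim m$.

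Here $\prod_{t<K}e_t=\beta$ and $e_K=1/(\beta w)$, so $W=w$. Give each subject the profile $z$, except that $\rho=\infty$ when $X_{K+1}=1$. The profile has law $G$ under $P_d$. When $X_{K+1}=0$, the odds of nonadherence given $z$ equal $\ell$, and $\ell\le\rho$ because $\rho\ge1$. So (2) holds, and the study belongs to $\mathcal P(G)$ for any outcome law.

Let $\delta(z)=\tfrac16\min(1,\Omega/b)$. Let $\zeta_1$ equal $\delta$ on type (i), and let $\zeta_2$ equal $\delta/\ell$ on types (ii) and (iii). Both vanish elsewhere. Take $\zeta=\zeta_1-\zeta_2$. Then $|\zeta|\le1/3$, and (5) gives $E_0(CW\zeta)=\varepsilon/6$.

Moreover $E_0(\zeta\mid\bar X_{K+1})=0$, so unavailable files contribute nothing to $\chi^2$. Therefore
$$\chi^2\le2\|JE_0(\zeta_1\mid O^-)\|^2+2\|J\zeta_2\|^2 .$$

*First term.* Given $z$, $X_{K+1}=0$, $R=r$ and $T=\emptyset$, the probability of type (i) is at most $1/\{1+\rho\theta^*(r\setminus\{K\})/4\}$. Since $m$ is decreasing,
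$$\sum_r\frac{m(r)}{1+\rho\theta^*(r\setminus\{K\})/4}\le8\sum_{r\not\ni K}\frac{m(r)}{1+\rho\theta^*(r)}\le\frac8\Gamma .$$
It follows that
$$\|JE_0(\zeta_1\mid O^-)\|^2=E_0\{J\zeta_1E_0(\zeta_1\mid O^-)\}\le8E_G(\delta^2/\Omega).$$

*Second term.* Patterns with $K\notin r$ have total mass at least one half. Hence $\Gamma\le2(1+a)\le8\ell$, and
$$\|J\zeta_2\|^2=E_G\{\sigma\delta^2/(W\ell)\}\le8E_G(\delta^2/\Omega).$$

Since $\delta^2/\Omega\le\min(1,\Omega/b)/(36b)$, we obtain $\chi^2\le32\varepsilon/(36b)<1/n$. Now (S3) gives the lower bound $\varepsilon^2/(36\cdot32)$. $\blacksquare$

When $\rho=W-1$, baseline covariates suffice for this bound. Take $X_1\sim G$. Let $D=\emptyset$ with probability $1/w$, and $D=\{t\}$ with probability $\rho\theta_t^*/w$ for $t\le K$. Both estimates above then hold with $\ell=\rho$, since $\Gamma\le1+\rho\le2\ell$.

## S.3 Proof of Corollary 1

The objective in (4) is at most one, so $\Gamma\ge1$. Keeping only the term $r=\emptyset$ gives the first upper bound. Jensen's inequality gives the second.

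For independent visits, take $\theta$ uniform and let $N\sim\mathrm{Bin}(K,q)$. We have $1/N\le2/(N+1)$ for $N\ge1$, and $E\{1/(N+1)\}\le1/\{(K+1)q\}$. If $q\rho\ge2$, this yields
$$\frac1\Gamma\le(1-q)^K+\frac2{q\rho}\le(1-q)^K+\frac3{1+q\rho}.$$
If $q\rho<2$, then $\Gamma\ge1>(1+q\rho)/3$. Either way, $\Gamma$ is at least a quarter of its upper bound. Finally, when $\Omega$ is constant, (5) gives $\varepsilon_n^2=\min(1,\Omega/n)$, and (6) follows. $\blacksquare$

## S.4 Proof of Theorem 2

Let $M$ be the Markov kernel from $D$ to $(R,D\setminus R)$ in population recovery, and let $\eta^2$ be the minimax risk. Theorem 1 of [16] applies to affine functionals on finite spaces. It bounds $\eta$ between $\omega/(1+\sqrt e)$ and $\omega$, where $\omega$ is the largest change in the functional subject to $\chi^2\le1/n$. A sample mean attains its upper bound. We use two consequences.

- **(P1)** There is a function $g$ whose sample mean has mean squared error at most $8\eta^2$ under every $\mu$.
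- **(P2)** There are $\mu,\mu'$ with $\chi^2(\mu'M\,\|\,\mu M)\le1/n$ and $|\mu'(\emptyset)-\mu(\emptyset)|\ge\eta$.

The problem is at least as hard as estimating a Bernoulli mean, so $\eta^2\ge1/\{4(1+\sqrt n)^2\}\ge1/(16n)$.

**Upper bound.** Erase each recorded $A_t$ with the additional probability $(q-q_t)/(1-q_t)$. Given the full data and all earlier erasures, visit $t$ is now missing with probability exactly $q$. So the new indicators are independent of each other and of the full data.

Take $\eta=\eta_{n,K}$ and apply (P1) to point masses. For every $D$,
$$|E(g\mid D)-C|\le\sqrt8\,\eta,\qquad E(g^2\mid D)\le2+16n\eta^2\le48n\eta^2 .$$
The sample mean of $gWY\,I\{W\le a\}$ therefore has mean squared error at most
$$\{F(W>a)+\sqrt8\,a\eta\}^2+48a^2\eta^2\le56\{F(W>a)+a\eta\}^2 .$$
Minimizing over $a$ proves the upper bound.

**Lower bound.** Put $k=K-1$, $\eta=\eta_{n,k}$ and $c=\sqrt q/8$. Take $\mu,\mu'$ on subsets of $[k]$ from (P2). Choose the sign of $\xi=\pm(\mu'-\mu)$ so that $\xi(\emptyset)\ge\eta$.

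Let $u=\min\{c\eta,E_F(1/W)\}$. If $u=E_F(1/W)$, put $\delta\equiv1$. Otherwise choose $a$ and $x\in[0,1]$ so that
$$\delta(w)=I\{w>a\}+xI\{w=a\}$$
satisfies $E_F(\delta/W)=u$. In that case $E_F\delta\ge\max\{F(W>a),au\}$. In both cases,
$$E_F\delta\ge\tfrac12\Lambda_F(c\eta)\ge\tfrac c2\Lambda_F(\eta).\tag{S4}$$

Define the probability measure $\nu(dw)=\delta(w)F(dw)/(uw)$. On nonempty $D\subseteq[k]$, define
$$\lambda(D)=\frac{\mu(D)+\mu'(D)}8+\frac{I\{|D|=1\}}{4k}.$$
Its total mass is $1-\beta$ for some $\beta\ge1/2$.

Let $X_K=w$ be the only nonconstant covariate. Give $(w,D)$ the law

- $F(dw)/w$ for $D=\emptyset$;
- $\lambda(D)\nu(dw)$ for nonempty $D\subseteq[k]$;
- $(\beta-1/w)F(dw)$ for $D=\{K\}$.

Erase visits independently at rate $q$. As in S.2.3, $W=w$, and $W\sim F$ under $P_d$.

Put $\gamma=u/\xi(\emptyset)\le c$. In the three cases above, let $\zeta$ equal $\delta(w)$, $\gamma\xi(D)/\lambda(D)$ and $0$, respectively. Since $8\gamma\le1$, we have $|\zeta|\le1$. Also $E_0(CW\zeta)=E_F\delta$. The signed measure $\zeta\,dP_0$ of $(w,D)$ is exactly $\gamma\,\nu\otimes\xi$.

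To bound $\chi^2$, reveal $A_K$, which can only increase it. Subjects with $K\in D$ contribute zero. For the others, let $(r,T)$ be the masked record of the first $k$ visits.

Records with $|r|<qk/2$ contribute at most their probability. By Chernoff's bound and the condition on $K$, this is at most $e^{-qk/8}\le1/(2n)$.

On the remaining records, $\lambda M\ge(q/8)\mu M$. Indeed, the first term of $\lambda$ accounts for the mass of $\mu$ on nonempty sets. The second term gives $(r,\emptyset)$ a fraction $|r|/(4k)\ge q/8$ of its probability under $D=\emptyset$. These records therefore contribute at most
$$\gamma^2\sum\frac{(\xi M)^2}{\lambda M}\le\frac{8c^2}{q}\,\chi^2(\mu'M\,\|\,\mu M)\le\frac1{8n}.$$
So $\chi^2\le1/n$. By (S3) and (S4), the root risk is at least $c\Lambda_F(\eta)/(2\sqrt{32})\ge\sqrt q\,\Lambda_F(\eta)/100$.

**The root-$n$ criterion.** If $F$ is supported on $[2,B]$, then $\Lambda_F(u)\le Bu$. This gives sufficiency when $q\le1/2$.

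For every $a$ we have $\Lambda_F(u)\ge\min\{F(W>a),au\}$. If $F$ has unbounded support, then $\Lambda_F(u)/u\to\infty$ as $u\downarrow0$, and $\eta\ge1/(4\sqrt n)$ rules out the root-$n$ rate. If $q>1/2$, it is ruled out by $\Lambda_F(u)\ge\min(1,u)$ and the rate from [13]. $\blacksquare$

## S.5 Proof of Theorem 3

Condition on the fits. Put $\kappa=q/(1-q)$ and $L=B/(1-2q)$. Let $\tilde\phi^0$ be $\tilde\phi$ with the true $q_t$ in place of $\hat q_t$.

**Step 1: pointwise bounds.** With $\hat W_0=1$, summation by parts gives
$$\phi_j:=\hat Q_1+\sum_{t\le j}\hat W_t(\hat Q_{t+1}-\hat Q_t)=\hat W_j\hat Q_{j+1}-\sum_{t\le j}(\hat W_t-\hat W_{t-1})\hat Q_t\in[-B,B].$$
In particular, $|\phi|\le B$. List $T$ as $t_1<\dots<t_N$ and put $t_{N+1}=K+1$. Then
$$\tilde\phi=\phi_{t_1-1}+\sum_{j=1}^N\hat S_{t_j}(\phi_{t_{j+1}-1}-\phi_{t_j-1}),\qquad|\hat S_{t_j}|\le\kappa^j .$$
Hence $|\tilde\phi|\le B+2B\kappa/(1-\kappa)=L$. The same bound holds for $\tilde\phi^0$, and $|U|\le3L$.

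The map $x\mapsto x/(1-x)$ has Lipschitz constant $(1-q)^{-2}$ on $[0,q]$. Comparing the products one factor at a time gives
$$|\tilde\phi-\tilde\phi^0|\le\frac{2B}{(1-q)^2}\sum_{j\ge1}j\kappa^{j-1}\max_t|\hat q_t-q_t|=\frac{2B}{(1-2q)^2}\max_t|\hat q_t-q_t|.\tag{S5}$$

**Step 2: a maximal inequality.** We show that
$$E\max_t(\hat q_t-q_t)^2\le3H_{\rm MS}^2.\tag{S6}$$
Let $\ell_t$ be the square root of the likelihood ratio of $\hat m$ to $m$ for $(R_1,\dots,R_t)$ given $V$. Let $H_t$ be the Hellinger distance between Bernoulli laws with means $q_t$ and $\hat q_t$, so that $H_t\ge|\hat q_t-q_t|$. The conditional mean of $\ell_t$ given the past is $\ell_{t-1}(1-H_t^2/2)$. Telescoping gives
$$\sum_tE(\ell_{t-1}H_t^2)=2(1-E\ell_K)=H_{\rm MS}^2 .$$

Let $\mathcal E$ be the event that some $\ell_t$ is below $1/2$. Splitting at the first such $t$ shows that its probability under $\hat m$ is at most $P(\mathcal E)/4$. Data processing then gives $H_{\rm MS}^2\ge P(\mathcal E)/4$.

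The maximum in (S6) is at most $1/4$ on $\mathcal E$, and at most $2\sum_t\ell_{t-1}H_t^2$ off $\mathcal E$. This proves (S6).

**Step 3: two forms of the bias.** Fix $(V,\bar A)$ and let $R\sim\hat m$. If $t\notin D$, then $\hat S_t=\hat S_{t-1}$. If $t\in D$, the conditional mean of $\hat S_t$ given the past is
$$\hat S_{t-1}\Big\{\hat q_t-(1-\hat q_t)\frac{\hat q_t}{1-\hat q_t}\Big\}=0 .$$
So $\hat S_t$ has mean $C_t$, and $\tilde\phi$ has mean $\phi$. Likewise, $\tilde\phi^0$ has mean $\phi$ when $R\sim m$.

Put $g(V,r)=\sum_{\bar a}(p-\hat p)(\bar a\mid V)\,\tilde\phi(V,r,\bar a)$. Substituting each of these two identities in the definition of $U$ gives
$$E(U)-E(\phi)=E\sum_r(m-\hat m)(r\mid V)\,g(V,r)=\int(\tilde\phi-\tilde\phi^0)\,d(P_{m,p}-P_{m,\hat p}).\tag{S7}$$

**Step 4: the product bound.** The inequality $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$ and Cauchy–Schwarz imply
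$$\Big|\int f\,d(P-P')\Big|\le2H(P,P')\|f\|_{L_2(P)}+H^2(P,P')\|f\|_\infty.\tag{S8}$$

The function $\tilde\phi(V,r,\cdot)$ depends only on the exposures outside $r$. So $|g(V,r)|$ is at most $2L$ times the Hellinger distance between their laws under $p$ and $\hat p$. Thus $\|g\|_{L_2(P)}\le2LH_{\rm Imp}$, and also $\|g\|_\infty\le2L$. The laws of $(V,R)$ under $m$ and $\hat m$ are at distance $H_{\rm MS}$. Applying (S8) to the first form in (S7),
$$|E(U)-E(\phi)|\le4LH_{\rm MS}H_{\rm Imp}+2LH_{\rm MS}^2 .$$
Applying (S8) to the second form, with (S5) and (S6),
$$|E(U)-E(\phi)|\le\frac{4\sqrt3\,B}{(1-2q)^2}H_{\rm MS}H_{\rm Imp}+2LH_{\rm Imp}^2 .$$
Use the first bound when $H_{\rm MS}\le H_{\rm Imp}$ and the second otherwise. In each case the result is at most $9B(1-2q)^{-2}H_{\rm MS}H_{\rm Imp}$.

**Step 5: conclusion.** We have $\tau=E(Q_1)$ and $E\{C_t\hat W_t(Q_{t+1}-Q_t)\}=0$. Therefore
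$$E(\phi)-\tau=\sum_tE\{(C_{t-1}\hat W_{t-1}-C_t\hat W_t)(\hat Q_t-Q_t)\}=\Delta .$$
This proves the bias bound.

Given the fits, the summands $U_i$ are independent, identically distributed and bounded by $3L$, and their variance is bounded below. The Berry–Esseen theorem gives normality of their centered mean, with constants free of $K$. Chebyshev's inequality shows that the ratio of $\hat s^2$ to their variance tends to one in probability. The bias is $o_p(n^{-1/2})$, so Slutsky's theorem completes the proof. $\blacksquare$
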